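# Singular Value Thresholding for General Losses: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Ma showed that one SVD suffices to minimize a convex increasing function of the nuclear norm plus the loss $\frac12\|X-Y\|_F^2$. We allow any smooth strongly convex loss, and any closed convex nondecreasing function of the norm. Let $\kappa_L$ and $\kappa_R$ be the condition numbers of the loss after preconditioning from the left and from the right. Each digit of accuracy then costs $O((\kappa_L\kappa_R)^{1/4})$ eigendecompositions and $O(\min\{\kappa_L,\kappa_R\}^{1/2})$ gradients. This dependence is never worse than that of accelerated proximal gradient, and it is quadratically better for nuclear norms weighted on both sides. The gradient count is optimal. For every pair $(\kappa_L,\kappa_R)$, the exponent $1/4$ is optimal in a broad model of dimension-independent matrix algorithms.

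## 1. Problem, Notation and Background

Many estimators of a low-rank matrix $X\in\mathbf R^{n_1\times n_2}$ minimize
$$F(X)=g(X)+\tau f(\|X\|_*),\qquad \tau>0, \tag{1.1}$$
where $g$ is a smooth convex loss. Throughout, $f:[0,\infty)\to[0,\infty]$ is closed, convex and nondecreasing, with $f(0)=0$. Nonsmooth penalties and norm constraints are thus included.

For $g=\frac12\|X-Y\|_F^2$ the problem is well understood. Cai, Candès and Shen (2010) solved it for linear $f$ by soft thresholding the singular values of $Y$. Zhou and Ma (2020) extended this to differentiable $f$ with increasing derivative and $f'(0)\le1$, finding the threshold by binary search. (Their test for a zero solution should read $\tau f'(0)\ge\|Y\|_2$.) Grussler and Giselsson (2018) give a related search for other unitarily invariant norms.

For other losses, one calls these formulas inside an iterative method. If $g$ has Euclidean condition number $\kappa$, accelerated proximal gradient uses $O(\sqrt\kappa\log\frac1\epsilon)$ gradients and SVDs (Nesterov, 2013). Tuned ADMM has the same rate (Giselsson and Boyd, 2017). Accelerated methods are also used for multivariate regression (Lu, Monteiro and Yuan, 2012) and for entrywise weights (Tuzhilina and Hastie, 2021). We know of no published dimension-independent bound with a better power of $\kappa$. The obstacle is that preconditioning $g$ destroys the thresholding formula.

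To get around this, we measure $g$ from each side separately. Write $D_g(X;E)=g(X+E)-g(X)-\langle\nabla g(X),E\rangle$. Suppose we are given $A,B\succ0$ and $\kappa_L,\kappa_R\ge1$ such that, for all $X,E$,
$$\frac{\|A^{1/2}E\|_F^2}{\kappa_L}\le 2D_g(X;E)\le\|A^{1/2}E\|_F^2,\qquad \frac{\|EB^{1/2}\|_F^2}{\kappa_R}\le 2D_g(X;E)\le\|EB^{1/2}\|_F^2. \tag{1.2}$$
Put
$$\chi=(\kappa_L\kappa_R)^{1/4},\qquad \underline\kappa=\min\{\kappa_L,\kappa_R\}.$$
Theorem 1 replaces $\sqrt\kappa$ by $\chi$ for eigendecompositions and by $\sqrt{\underline\kappa}$ for gradients. Taking $A,B$ to be multiples of the identity always gives $\chi=\sqrt\kappa$, and other choices can do much better.

- The loss of Zhou and Ma has $\chi=1$.
- For $g=\frac12\|C_1XC_2-Y\|_F^2$ with invertible $C_1,C_2$, we may take $\kappa_L=\operatorname{cond}(C_2)^2$ and $\kappa_R=\operatorname{cond}(C_1)^2$. Then $\chi=\kappa^{1/4}$. After a substitution, this is the proximal problem for $f(\|C_1^{-1}XC_2^{-1}\|_*)$, which covers the weighted trace norm of Salakhutdinov and Srebro (2010).
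- For $g=\frac12\sum w_{ij}(X_{ij}-Y_{ij})^2$ with positive weights, $\kappa_L$ can be the largest ratio of two weights in one row, and $\kappa_R$ the largest ratio in one column.

Theorem 2 gives the matching lower bound.

We work in exact arithmetic and do not charge for auxiliary convex problems whose data are only $f$ and a list of scalars. Our matrices have order at most $n_1+n_2$, so an eigendecomposition is comparable in cost to an SVD of $X$ when $n_1\asymp n_2$. We write $F_\lambda=g+\lambda\|\cdot\|_*$. The *gap* of a point is its objective value minus the minimum.

## 2. Main Results

We first reduce the gap of $F_\lambda$ by a constant factor. Dividing $g,A,B$ by $\lambda>0$, we may assume $\lambda=1$. For the current point $X=U\Sigma V^T$ (compact SVD), define
$$W_L=U\Sigma U^T,\quad W_R=V\Sigma V^T,\quad \mathcal N(X)=\begin{pmatrix}W_L&X\\X^T&W_R\end{pmatrix}\succeq0,$$
$$M_L=A^{-1}+W_L,\qquad M_R=B^{-1}+W_R.$$
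Here $\mathcal N$ is the semidefinite lifting of Fazel, Hindi and Boyd (2001). Let $\hat X$ minimize $F_1$, mark its associated matrices with hats, and let $\Delta=F_1(X)-F_1(\hat X)$.

**Lemma 1.** *We have*
$$\|A^{1/2}(X-\hat X)\|_F^2\le2\kappa_L\Delta,\qquad \|M_L^{-1/2}(W_L-\hat W_L)\|_F^2\le4\kappa_L\Delta,$$
$$\|(X-\hat X)B^{1/2}\|_F^2\le2\kappa_R\Delta,\qquad \|M_R^{-1/2}(W_R-\hat W_R)\|_F^2\le4\kappa_R\Delta.$$

*Proof.* The matrix $Z=-\nabla g(\hat X)$ is a subgradient of the nuclear norm at $\hat X$. So $Z=\hat U\hat V^T+Z_\perp$, where $\hat U^TZ_\perp=0$, $Z_\perp\hat V=0$ and $\|Z_\perp\|_2\le1$. With $Z'=(I-ZZ^T)^{1/2}$, this gives $\hat W_LZ=\hat X$ and $\hat W_LZ'=0$.

We have $\Delta=D+e$, where $D=D_g(\hat X;X-\hat X)$ and $e=\|X\|_*-\langle Z,X\rangle\ge0$. The first bound follows from (1.2). Next, direct expansion gives
$$\big\|W_L^{1/2}[\,Z-UV^T,\ Z'\,]\big\|_F^2=2e,$$
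$$(W_L-\hat W_L)[\,Z,\ Z'\,]=W_L[\,Z-UV^T,\ Z'\,]+[\,X-\hat X,\ 0\,].$$
The rows of $[Z,Z']$ are orthonormal, and $M_L$ dominates both $W_L$ and $A^{-1}$. Hence
$$\|M_L^{-1/2}(W_L-\hat W_L)\|_F\le\sqrt{2e}+\sqrt{2\kappa_LD}\le\sqrt{4\kappa_L\Delta}.$$
The other two bounds follow by transposition. ∎

We now split $X$ into three equal parts. One is lifted, and the other two are handled by quadratic majorizers. The variables are $u=(N,p)$, where $N$ is symmetric of order $n_1+n_2$ and $p=(P,Q)$ is a pair of $n_1\times n_2$ matrices. The feasible set is $\mathcal C=\{u:N\succeq0\}$. Define
$$\mathcal Jp=W_L^{1/2}P+QW_R^{1/2},\qquad \mathcal Xu=N_{12}+\mathcal Jp,$$
$$\Phi(u)=g(\mathcal Xu)+\tfrac12\operatorname{tr}N+\tfrac32\|p\|_F^2+\tfrac13\|X\|_*.$$
Let $u_0=(\frac13\mathcal N(X),p_0)$ and $\hat u=(\frac13\mathcal N(\hat X),p_0)$, where both components of $p_0$ equal $\frac13U\Sigma^{1/2}V^T$.

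The metric on these variables uses the Sylvester operators
$$\mathcal S_0E=A^{-1}E+EB^{-1},\qquad \mathcal SE=(\mathcal S_0+\mathcal J\mathcal J^*)E=M_LE+EM_R.$$
With $\gamma=(\kappa_R/\kappa_L)^{1/4}$ and $\Omega=\operatorname{diag}(\gamma M_L^{-1/2},\gamma^{-1}M_R^{-1/2})$, set
$$q(u)=\langle\mathcal Xu,\mathcal S_0^{-1}\mathcal Xu\rangle+\|p\|_F^2,$$
$$\|u\|_\Omega^2=q\big(0,\ p+\mathcal J^*\mathcal S^{-1}N_{12}\big)+\operatorname{tr}(\Omega N\Omega N).$$
Inverse Sylvester weights appear in harmonic-mean reweighted least squares (Kümmerle and Sigl, 2018; see also Kümmerle, Masak and Stöger, 2026). The geometric mean of a left and a right preconditioner appears in Shampoo (Gupta, Koren and Singer, 2018).

**Lemma 2.**

(a) *On $\mathcal C$ we have $F_1(\mathcal Xu)\le\Phi(u)$. Also $\Phi(\hat u)\le F_1(\hat X)+\frac23\Delta$.*

(b) *For all $u,v$, we have $D_\Phi(u;v)\le\frac32q(v)$ and $q(v)\le\|v\|_\Omega^2$.*

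(c) *We have $q(u_0-\hat u)\le\frac29\underline\kappa\Delta$ and $\|u_0-\hat u\|_\Omega^2\le\frac{14}9\chi^2\Delta$.*

(d) *After $O(1)$ initial eigendecompositions, any function $\langle c,u\rangle+\|u-u'\|_\Omega^2$ can be minimized over $\mathcal C$ with one eigendecomposition and $O(1)$ matrix products.*

*Proof.* (a) For $N\succeq0$ we have $\|N_{12}\|_*\le\frac12\operatorname{tr}N$. Also $\|W_L^{1/2}P\|_*\le\frac16\|X\|_*+\frac32\|P\|_F^2$, and likewise for $Q$. Adding these gives the first claim. The second follows from convexity of $g$, since
$$\Phi(\hat u)=g(\tfrac13\hat X+\tfrac23X)+\tfrac13\|\hat X\|_*+\tfrac23\|X\|_*.$$

(b) If $E=E_1+E_2$, convexity and (1.2) give
$$D_g(\cdot;E)\le\tfrac12D_g(\cdot;2E_1)+\tfrac12D_g(\cdot;2E_2)\le\|A^{1/2}E_1\|_F^2+\|E_2B^{1/2}\|_F^2. \tag{2.1}$$
By the least-norm formula, the minimum of the right side over all such splittings is $\langle E,\mathcal S_0^{-1}E\rangle$. This proves the first claim.

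Completing the square in $p$ gives
$$q(N,p)=q\big(0,\ p+\mathcal J^*\mathcal S^{-1}N_{12}\big)+\langle N_{12},\mathcal S^{-1}N_{12}\rangle. \tag{2.2}$$
On the other hand,
$$\operatorname{tr}(\Omega N\Omega N)=\gamma^2\operatorname{tr}\big[(M_L^{-1/2}N_{11})^2\big]+\gamma^{-2}\operatorname{tr}\big[(M_R^{-1/2}N_{22})^2\big]+2\langle M_L^{-1/2}N_{12},N_{12}M_R^{-1/2}\rangle. \tag{2.3}$$
The first two terms are nonnegative. In eigenbases of $M_L,M_R$, with eigenvalues $m_i,m_j'$, the last term weights $(N_{12})_{ij}^2$ by $2(m_im_j')^{-1/2}$. This exceeds the weight $(m_i+m_j')^{-1}$ in (2.2), so $q\le\|\cdot\|_\Omega^2$.

(c) We have $u_0-\hat u=(\frac13N,0)$ with $N=\mathcal N(X)-\mathcal N(\hat X)$. Taking $E_1=0$ or $E_2=0$ in the minimum after (2.1), Lemma 1 gives the bound on $q$. By Cauchy–Schwarz and Lemma 1, the three terms of (2.3) are at most $4\gamma^2\kappa_L\Delta$, $4\gamma^{-2}\kappa_R\Delta$ and $4\sqrt{\kappa_L\kappa_R}\,\Delta$. Each of these equals $4\chi^2\Delta$. By (2.2),
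$$9\|u_0-\hat u\|_\Omega^2\le2\underline\kappa\Delta+12\chi^2\Delta\le14\chi^2\Delta.$$

(d) The problem separates in the variables $\Omega^{1/2}N\Omega^{1/2}$ and $p+\mathcal J^*\mathcal S^{-1}N_{12}$. In the first, it is a Frobenius projection onto the semidefinite cone. In the second, it is unconstrained and is solved using
$$(I+\mathcal J^*\mathcal S_0^{-1}\mathcal J)^{-1}=I-\mathcal J^*\mathcal S^{-1}\mathcal J.$$
Finally, $\mathcal S^{-1}$ is an entrywise division in the eigenbases of $M_L,M_R$. ∎

Algorithm 1 nests two copies of an accelerated scheme described by Tseng (2008), in the spirit of gradient sliding (Lan and Ouyang, 2022). Let $\alpha_0=1$, and define $\alpha_j\in(0,1)$ by $(1-\alpha_j)/\alpha_j^2=1/\alpha_{j-1}^2$. Then $\alpha_j\le2/(j+2)$ and $\sum_{i\le j}1/\alpha_i=1/\alpha_j^2$.

> **Algorithm 1: Lifted Thresholding Epoch**
>
> **Input:** $X$. Set $T=\lceil4\sqrt{\underline\kappa}\rceil$, $J=\lceil8\chi/\sqrt{\underline\kappa}\rceil$ and $z_0=w_0=u_0$.
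>
> **For** $k=0,\dots,T-1$:
>
> 1. Set $y_k=(1-\alpha_k)u_k+\alpha_kz_k$ and $h(u)=\frac1{3\alpha_k}\langle\nabla\Phi(y_k),u\rangle+\frac12q(u-z_k)$.
> 2. Set $a_0=b_0=w_k$. For $j=0,\dots,J-1$, compute
>    - $c_j=(1-\alpha_j)a_j+\alpha_jb_j$,
>    - $b_{j+1}=\arg\min_{u\in\mathcal C}\ \langle\nabla h(c_j),u\rangle+\frac{\alpha_j}2\|u-b_j\|_\Omega^2$,
>    - $a_{j+1}=(1-\alpha_j)a_j+\alpha_jb_{j+1}$.
> 3. Set $u_{k+1}=(1-\alpha_k)u_k+\alpha_ka_J$, $\ z_{k+1}=\alpha_{J-1}^2\sum_{j<J}c_j/\alpha_j$ and $w_{k+1}=b_J$.
>
> **Output:** $\mathcal Xu_T$.

**Lemma 3.** *Algorithm 1 returns a point of gap at most $\frac45\Delta$. It uses $O(\sqrt{\underline\kappa})$ gradients of $g$ and $O(\chi)$ eigendecompositions and matrix products.*

*Proof.* The counts follow from Lemma 2(d) and $TJ=O(\chi)$.

Fix $k$. The linearization of $h$ at $c_j$ takes the value $h(\hat u)-\frac12q(\hat u-c_j)$ at $\hat u$. Using $q\le\|\cdot\|_\Omega^2$, convexity of $h$, and strong convexity of the problem defining $b_{j+1}$, we get
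$$h(a_{j+1})\le(1-\alpha_j)h(a_j)+\alpha_j\big[h(\hat u)-\tfrac12q(\hat u-c_j)\big]+\tfrac{\alpha_j^2}2\big(\|\hat u-b_j\|_\Omega^2-\|\hat u-b_{j+1}\|_\Omega^2\big).$$
Divide by $\alpha_j^2$, sum over $j$, and use convexity of $q$:
$$h(a_J)\le h(\hat u)-\tfrac12q(\hat u-z_{k+1})+\tfrac12\alpha_{J-1}^2\big(\|\hat u-w_k\|_\Omega^2-\|\hat u-w_{k+1}\|_\Omega^2\big). \tag{2.4}$$
Put $V_k=q(\hat u-z_k)+\alpha_{J-1}^2\|\hat u-w_k\|_\Omega^2$, and let $l$ be the linearization of $\Phi$ at $y_k$. Since $u_{k+1}-y_k=\alpha_k(a_J-z_k)$, Lemma 2(b) and (2.4) give
$$\begin{aligned}\Phi(u_{k+1})&\le(1-\alpha_k)l(u_k)+\alpha_kl(a_J)+\tfrac32\alpha_k^2q(a_J-z_k)\\&\le(1-\alpha_k)\Phi(u_k)+\alpha_k\Phi(\hat u)+\tfrac32\alpha_k^2(V_k-V_{k+1}).\end{aligned}$$
Dividing by $\alpha_k^2$ and summing yields $\Phi(u_T)-\Phi(\hat u)\le6V_0/T^2$. Lemma 2(c) and the choice of $J$ give $V_0\le\underline\kappa\Delta/3$. By Lemma 2(a), the output has gap at most $(\frac23+\frac18)\Delta\le\frac45\Delta$. ∎

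It remains to search over $\lambda$. The subproblems are now solved inexactly, so we replace binary search by a one-dimensional level method, following the idea of Lemaréchal, Nemirovskii and Nesterov (1995). Put
$$\bar\lambda=\|\nabla g(0)\|_2,\qquad \bar s=2\min\{n_1,n_2\}\,\kappa_L\bar\lambda/\lambda_{\min}(A).$$
We assume $\bar\lambda>0$, since otherwise $X=0$ is optimal.

**Theorem 1.** *Let $g$ satisfy (1.2), and let $f$ be closed, convex and nondecreasing with $f(0)=0$. Given $\epsilon>0$, put $L=\log(2+\bar\lambda\bar s/\epsilon)$. A deterministic algorithm finds $X$ with $F(X)\le\min F+\epsilon$ using*
$$O\big(\sqrt{\min\{\kappa_L,\kappa_R\}}\;L\big)\ \text{ gradients of } g$$
*and*
$$O\big((\kappa_L\kappa_R)^{1/4}L\big)\ \text{ eigendecompositions and matrix products.}$$
*The implied constants are absolute. For $f(x)=x$, the same bounds with $L=\log(2+1/\epsilon)$ suffice to multiply the gap of any starting point by at most $\epsilon$.*

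*Proof.* The last claim follows by repeating Algorithm 1.

For general $f$, (1.2) gives
$$g(X)\ge g(0)-\bar\lambda\|X\|_*+(\bar\lambda/\bar s)\|X\|_*^2.$$
So $g(X)\le g(0)$ implies $\|X\|_*\le\bar s$. This applies to the minimizer of $F$, whose value $F^*$ is therefore at least $g(0)-\bar\lambda\bar s$. Let $c(\lambda)=\max_{0\le s\le\bar s}(\lambda s-\tau f(s))\ge0$. Evaluating $F_\lambda$ at that minimizer shows
$$\min F_\lambda-c(\lambda)\le F^*. \tag{2.5}$$

We keep a pool of points $X_i$ with $g(X_i)\le g(0)$, initially $\{0\}$. The function $\phi(\lambda)=\min_iF_\lambda(X_i)-c(\lambda)$ is concave and $\bar s$-Lipschitz. Let $\bar\phi$ be its maximum on $[0,\bar\lambda]$.

*The pool yields a point with $F\le\bar\phi$.* By the minimax theorem, there are convex weights $\pi_i$ and $s\in[0,\bar s]$ with
$$\sum\pi_ig(X_i)+\tau f(s)+\bar\lambda(s'-s)_+=\bar\phi,\qquad s'=\sum\pi_i\|X_i\|_*.$$
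Put $X'=\sum\pi_iX_i$. Take $t=1$ if $s'\le s$, and $t=s/s'$ otherwise. Then $\|tX'\|_*\le s$. The convex function $t\mapsto g(tX')$ has slope at least $-\bar\lambda s'$ on $[0,1]$, so $g(tX')\le g(X')+\bar\lambda(s'-s)_+$. Hence $F(tX')\le\bar\phi$.

*One round.* We also keep a bound $\ell\le F^*$, initially $g(0)-\bar\lambda\bar s$. Let $\delta=\bar\phi-\ell$, which is initially at most $\bar\lambda\bar s$. If $\delta=0$ we stop. Otherwise let $\lambda>0$ be the midpoint of the interval
$$\mathcal I=\{\lambda'\in[0,\bar\lambda]:\phi(\lambda')\ge\ell\}.$$
Run Algorithm 1 ten times on $F_\lambda$, starting from the pool point that is best for $F_\lambda$, and add the result to the pool. It is admissible because its $F_\lambda$ value is at most $g(0)$. By (2.5) and $(4/5)^{10}<1/8$, the new function $\phi_+\le\phi$ satisfies
$$\phi_+(\lambda)\le\tfrac18\bar\phi+\tfrac78F^*.$$
There are three cases.

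- If $\phi_+(\lambda)\ge\ell+\delta/4$, then $F^*\ge\ell+\delta/7$, and we raise $\ell$ by $\delta/7$.
- Otherwise, if $\max\phi_+\le\ell+\frac67\delta$, then $\delta$ has already shrunk by the factor $\frac67$.
- Otherwise $\phi_+$ falls from above $\ell+\frac67\delta$ to below $\ell+\frac14\delta$ over a distance at most $|\mathcal I|/2$. By concavity, it is below $\ell$ after a further distance $\frac7{34}|\mathcal I|$. So the new interval has length at most $\frac{12}{17}|\mathcal I|$.

Thus every round multiplies $\delta$ or $|\mathcal I|$ by at most $6/7$, and neither ever grows. Once $\mathcal I\ne[0,\bar\lambda]$, one of its endpoints has $\phi=\ell$, so $\delta\le\bar s|\mathcal I|$. After $2k$ rounds we therefore have $\delta\le(6/7)^k\bar\lambda\bar s$. Lemma 3 completes the proof. ∎

**Remark 1.** The class (1.2) contains every loss with Euclidean condition number $\underline\kappa$. For $\underline\kappa\ge2$ and large dimension, $\Omega(\sqrt{\underline\kappa}\log\frac1\epsilon)$ gradients are then necessary even for $f=0$ (Nemirovski and Yudin, 1983). So the gradient count is optimal.

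We turn to the number of matrix operations. The hard instances are explicit quadratics on $\mathbf R^{n\times n}$,
$$g(X)=\tfrac12\operatorname{tr}(X^T\mathsf AX\mathsf B)-\langle Y,X\rangle,\qquad \mathsf A,\mathsf B\succ0, \tag{2.6}$$
together with a starting point $X_0$. They satisfy (1.2) whenever $\operatorname{cond}\mathsf B\le\kappa_L$ and $\operatorname{cond}\mathsf A\le\kappa_R$.

**Definition 1.** A *$\Lambda$-program* of length $T$ is a sequence of $T$ real $2n\times2n$ matrices of spectral norm at most $\Lambda$. An *input* has one $n\times n$ block equal to $I,\mathsf A,\mathsf B,Y$ or $X_0$, and zeros elsewhere. Each matrix in the sequence is an input, or is obtained from earlier matrices $M,M',M''$ as
$$aM+bM'\quad(|a|,|b|\le\Lambda),\qquad MM',\qquad M^T,\qquad\text{or}\qquad\sum_{i,j}h(\nu_i,\nu_j')\,\Pi_iM''\Pi_j'.$$
Here $\sum\nu_i\Pi_i$ and $\sum\nu_j'\Pi_j'$ are the spectral decompositions of the symmetric parts of $M$ and $M'$, and $h$ has Sobolev norm $\|h\|_{H^4(\mathbf R^2)}\le\Lambda$. The output is the upper left block of the last matrix.

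The last operation covers inverses, roots, Sylvester solves and thresholding when the spectrum avoids their singular points. Roughly, $\log\Lambda$ measures the dynamic range of one operation. A program may be chosen after seeing the instance, so branching and adaptive step sizes are covered too.

We will encode set disjointness in the derivative of the minimizer. Fix an integer $r\ge2$, and let $\rho\ge2$ be a power of two. From now on, implied constants may depend on $r$ but not on $\rho$.

A *chain* is a sequence of square matrices $S_j$ with $\|S_j\|_2\le1$ and $\|S_j^{-1}\|_2=O(1)$. A *track* along it is a sequence $\eta_0,\eta_1,\dots$ with
$$\|\eta_j\|_F=O(\rho),\qquad \|\eta_j-S_j\eta_{j-1}S_j^{-1}\|_F=O(\rho^{-r}).$$

**Lemma 4.** *Let $d\ge2$ be a power of two. There is a real chain of dimension $O(d)$ and length $O(\log d\log\rho)$, and there are matrices $R_0,\dots,R_d$ of Frobenius norm $O(1)$, with the following properties.*

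- *$\operatorname{tr}R_0=1$.*
- *$R_1,\dots,R_d$ are supported on disjoint diagonal blocks $\mathcal B_1,\dots,\mathcal B_d$.*
- *For every $i$, some track along the chain goes from $R_0$ to $R_i$.*

*Proof.* Call two fixed pairs of complex matrices *linked* if, for every $\rho$, a single chain of length $O(\log\rho)$ carries a track from each component of the first pair to the corresponding component of the second. Constants may depend on the pairs. Chains can be concatenated, and can be reversed after rescaling. So linking is an equivalence relation. It includes simultaneous similarity and respects direct sums. We identify a finite multiset in $\mathbf C^2$ with the pair of diagonal matrices that list its coordinates.

*Moves on a line.* Suppose $a,b\in\mathbf C^k$ have the same power sums of orders $1,\dots,r$. Let $S=\operatorname{diag}(1,\frac12,\frac14,\dots)$. Conjugation by $S$ multiplies entry $(i,j)$ by $2^{j-i}$.

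Add $\rho^{-r}$ to the superdiagonal of $\operatorname{diag}(a)$, and conjugate $r\log_2\rho$ times by $S$. The superdiagonal now consists of ones, so the matrix is nonderogatory. A similarity independent of $\rho$ takes it to companion form, with ones on the superdiagonal and the negated characteristic coefficients $-c_1,\dots,-c_k$ in the first column. After $\log_2\rho$ more conjugations by $S$, these entries are $\rho$ and $-c_i\rho^{1-i}$.

By Newton's identities, $a$ and $b$ share $c_1,\dots,c_r$. The two resulting matrices therefore differ by $O(\rho^{-r})$, and we obtain a track $\eta_j$ from $\operatorname{diag}(a)$ to $\operatorname{diag}(b)$. Every affine image $\beta I+\beta'\eta_j$ is a track along the same chain. Hence two multisets on a common line are linked whenever their moments of orders $0,\dots,r$ agree.

*Making one copy.* Declare two multisets equivalent if they become linked after copies of the origin are added to each. The classes form a commutative monoid under union. It is a group, because a move on a line gives
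$$\sum_{\omega^{r+1}=1}[\omega z]=0\qquad(z\in\mathbf C^2). \tag{2.7}$$
Map $\mathbf Z[u,v]$ additively into this group by $u^iv^j\mapsto[(i,j)]$. Finite differences of order $r+1$ annihilate all moments of order at most $r$. So the kernel contains the ideal generated by $(u-1)^{r+1}$ and $(v-1)^{r+1}$.

Consider the truncated logarithm
$$p(u)=(2r)!\sum_{k=1}^{2r}\frac{(-1)^{k-1}(u-1)^k}{k}=\sum_a\mu_au^a\in\mathbf Z[u].$$
The polynomial $p(uv)-p(u)-p(v)$ vanishes to order $2r+1$ at $(1,1)$, so it lies in that ideal. Thus
$$\sum_a\mu_a[(a,a)]=\sum_a\mu_a[(a,0)]+\sum_a\mu_a[(0,a)].$$
Remove the negative multiplicities using (2.7). This gives a diagonal matrix $R$ with trace $\sum a\mu_a=(2r)!$ such that, after padding with zeros, $(R,R)$ is linked to $(R\oplus0,\,0\oplus R)$. Regard $\mathbf C^k$ as $\mathbf R^{2k}$, and rescale $R$ to have trace one.

*Making $d$ copies.* Apply this construction at the nodes of a binary tree with $d$ leaves. Use fresh padding coordinates at each node, run the nodes of one level in parallel, and act as the identity on all other coordinates. The track to leaf $i$ follows its branch and is zero elsewhere, so its bounds do not depend on $d$. ∎

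The next lemma is an instance of Sherstov's (2011) pattern matrix method. We include the derivation to fix the form we need.

**Lemma 5.** *There is an absolute $c>0$ such that, for each $d=4k$, some real matrix $\psi$ with rows $x$ and columns $y$ indexed by subsets of $[d]$ has these properties.*

- *$\sum|\psi_{xy}|=1$.*
- *The entries with $x\cap y=\emptyset$ are nonnegative and sum to at least $1/3$.*
- *$|\sum\psi_{xy}\langle a_x,b_y\rangle|\le2^{-c\sqrt d}$ for all complex vectors $a_x,b_y$ of norm at most one.*

*Proof.* Approximating AND on $k$ bits within $1/3$ requires degree at least $c'\sqrt k$ (Nisan and Szegedy, 1994). By linear programming duality, some $\varphi:\{\pm1\}^k\to\mathbf R$ has $\|\varphi\|_1=1$ and $\varphi(1,\dots,1)\ge1/3$, and has no Fourier terms of degree below $c'\sqrt k$.

Let $\Xi$ have the four rows $\pm(1,1,-1,-1)$ and $\pm(1,-1,1,-1)$. Its rows and columns sum to zero, and $\|\Xi\|_2=2\sqrt2$. For $x,y\in[4]^k$, put $\psi_{xy}=8^{-k}\varphi(\Xi_{x_1y_1},\dots,\Xi_{x_ky_k})$. Identify $x$ with $\{(i,x_i)\}$ and $y$ with $\{(i,j):\Xi_{jy_i}=-1\}$.

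Every sign pattern occurs $8^k$ times, and the all-ones pattern means disjointness. This gives the first two properties. The Fourier term of $\varphi$ indexed by $S\subseteq[k]$ contributes a matrix of norm at most $4^{-k}2^{-|S|/2}$. Different terms have orthogonal row spaces and orthogonal column spaces. The sum in the third property is therefore at most $4^k\|\psi\|_2\le2^{-c'\sqrt k/2}$. ∎

Now take $\theta=\rho^{r+1}$ and $d=\rho^{2r-2}$. Let $S_1,\dots,S_{m-1}$ be the chain from Lemma 4, acting on a space $\mathcal V$, so that $m=O(\log^2\rho)$. Put $S_j'=S_j$ for $j<m$. Given $x,y\subseteq[d]$, let $S_m$ be the coordinate projection onto $\bigcup_{i\in x}\mathcal B_i$, and let $I-S_m'$ be the one onto $\bigcup_{i\in y}\mathcal B_i$.

Form the orthogonal sum of $2m+1$ copies of $\mathcal V$, with inclusions $\iota_0,\dots,\iota_m$ and $e_1,\dots,e_m$. A coordinate $a$ in the copy $\iota_j$ or $e_j$ has *time* $t_a=j$. Call a matrix *causal* if its $(a,b)$ entry vanishes whenever $t_a>t_b$. Causal matrices are closed under products and inverses. Define causal matrices by
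$$\partial_xe_j=\iota_{j-1}-\iota_jS_j,\qquad \partial_ye_j=\iota_{j-1}-\iota_jS_j',\qquad \partial_x\iota_j=\partial_y\iota_j=0,$$
$$G_x=I+\theta\partial_x,\qquad G_y=I+\theta\partial_y.$$
The subscripts $x$ and $y$ refer to two separate families. Since $\partial^2=0$ and $\|\partial\|_2\le2$, each $G^{\pm1}$ has norm at most $3\theta$.

A parameter $\beta\in[0,1]$ divides the conditioning between the two sides. Take causal Cholesky factors with $C_x^TC_x=(G_x^TG_x)^\beta$ and $C_yC_y^T=(G_yG_y^T)^\beta$. Each $C^{\pm1}$ also has norm at most $3\theta$. Put
$$\sigma=\theta^{-6},\qquad w_a=\sigma^{2t_a+1},\qquad z_b=1-\sigma^{2t_b+2},\qquad R_{xy}=C_x^{-T}\iota_0R_0^T\iota_0^TC_y^{-T}.$$
Define the positive definite form
$$\begin{aligned}\mathcal Q_{xy}(K,H)={}&\|G_xC_x^{-1}KC_y^{-1}\|_F^2+\|C_x^{-1}HC_y^{-1}G_y\|_F^2\\&+\sum_{a,b}\frac{(1+z_b)(K-H)_{ab}^2+(1-z_b)(K+H)_{ab}^2}{2w_a},\end{aligned}$$
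and let $v_{xy}=\max\{\langle R_{xy},H\rangle^2:\mathcal Q_{xy}(K,H)\le1\}$. We estimate $v_{xy}$ with positive and negative witnesses, as for span programs (Reichardt, 2009).

**Lemma 6.** *If $x\cap y=\emptyset$, then $v_{xy}=\Omega(1/(md))$. Otherwise $v_{xy}=O(m^3/(\rho^2d))$.*

*Proof.* The ratio $(1-z_b)/w_a$ is at most $\sigma$ on causal entries and at least $1/\sigma$ on the others. Also $(1+z_b)/w_a\ge1/\sigma$ everywhere.

Suppose $x\cap y=\emptyset$, so that $S_mS_m'=S_m$. Let $\tilde J$ act as $S_m$ on the copy $\iota_m$ and as the identity elsewhere. Then $\partial_x\tilde J=\tilde J\partial_y$. The causal matrix $J=\tilde JG_y^{-1}$ satisfies $G_xJ=JG_y=\tilde J$ and $\iota_0^TJ\iota_0=I$. For $K=H=C_xJC_y$ we get $\langle R_{xy},H\rangle=1$ and
$$\mathcal Q_{xy}(K,H)\le\big(2+2\sigma(3\theta)^6\big)\|\tilde J\|_F^2=O(md).$$

Now suppose $i\in x\cap y$ and $\mathcal Q_{xy}(K,H)\le1$. Write the causal part of $(K+H)/2$ as $C_xJC_y$. It is within $O(\theta^{-3})$ of both $K$ and $H$. Hence $J$ is causal, and
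$$\|G_xJ\|_F+\|JG_y\|_F=O(1),\qquad \langle R_{xy},H\rangle=\operatorname{tr}(R_0\iota_0^TJ\iota_0)+O(1/\theta).$$
It follows that $\|J\partial_y-\partial_xJ\|_F=O(1/\theta)$ and $\|J\iota_j\|_F=\|JG_y\iota_j\|_F=O(1)$.

Define $\pi_j$ by $\pi_j\iota_l=S_j\cdots S_{l+1}$ for $l\le j$, and let it vanish on all other copies. Then $\|\pi_j\|_2\le\sqrt{m+1}$, and $\pi_j\partial_x$ vanishes on coordinates of time at most $j$. Put $J_j=\pi_jJ\iota_j$. Causality gives
$$\Delta_j:=S_jJ_{j-1}-J_jS_j'=\pi_j(J\partial_y-\partial_xJ)e_j.$$
So $\|J_j\|_F=O(\sqrt m)$ and $\|\Delta_j\|_F=O(\sqrt m/\theta)$.

Let $\eta_j$ be the track from $R_0$ to $R_i$. For $1\le j<m$,
$$\operatorname{tr}(\eta_{j-1}J_{j-1})-\operatorname{tr}(\eta_jJ_j)=\operatorname{tr}(\eta_{j-1}S_j^{-1}\Delta_j)-\operatorname{tr}\big((\eta_j-S_j\eta_{j-1}S_j^{-1})J_j\big)=O(\sqrt m\,\rho^{-r}).$$
Since $R_iS_m=R_i$ and $S_m'R_i=0$, we also have $\operatorname{tr}(R_iJ_{m-1})=\operatorname{tr}(R_i\Delta_m)=O(\sqrt m/\theta)$. Summing gives $\operatorname{tr}(R_0J_0)=O(m^{3/2}\rho^{-r})$, which proves the claim. ∎

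**Theorem 2.** *For every $\delta>0$ there is $\chi_0$ with the following property. Let $\Lambda\ge2$, and let $\kappa_L,\kappa_R\ge1$ have $\chi\ge\chi_0$. There is an instance (2.6) with $\operatorname{cond}\mathsf B\le\kappa_L$ and $\operatorname{cond}\mathsf A\le\kappa_R$ on which every $\Lambda$-program that multiplies the $F_1$-gap of $X_0$ by at most $\chi^{-16}$ has length*
$$T\ge\chi^{1-\delta}/\log_2\Lambda.$$

*Proof.* Choose $r$ with $2/(r+1)<\delta$. Take the largest $\rho$ with $3\theta\le\chi$, and define $\beta$ by $\kappa_L=\chi^{4\beta}$. We may assume $T\le\chi$.

*The instance.* There is one diagonal block for each row $x$ of $\psi$ and one for each column $y$. The matrices $\mathsf A,\mathsf B$ are block diagonal, with
$$\mathsf A_x=C_x^{-T}G_x^TG_xC_x^{-1},\quad \mathsf B_x=C_x^{-T}C_x^{-1},\quad \mathsf A_y=C_y^{-1}G_yG_y^TC_y^{-T},\quad \mathsf B_y=C_y^{-1}C_y^{-T}.$$
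Their blocks have the spectra of $(G^TG)^{1-\beta}$ and $(G^TG)^{-\beta}$, respectively. So the condition numbers are as required, and $g$ is strongly convex with modulus $\mu=(3\theta)^{-2}$.

Let $W=\operatorname{diag}(w_a)$ and $Z=\operatorname{diag}(z_b)$. The block diagonal pair $(X_0,Z_0)$ equals $(W,I)$ on the $x$ blocks and $(0,Z)$ on the $y$ blocks. Thus $Z_0\in\partial\|X_0\|_*$. Let $E$ have $(y,x)$ block $\sqrt{|\psi_{xy}|}\,R_{xy}^T$ and zeros elsewhere. Obtain $E'$ from $E$ by multiplying these blocks by $\operatorname{sgn}\psi_{xy}$. Both have Frobenius norm $O(\theta^2)$. Set
$$Y=\mathsf AX_0\mathsf B+Z_0+sE,$$
with $s>0$ to be chosen small. The minimizer $X_s$ equals $X_0$ at $s=0$.

By strong convexity, the gap of $X_0$ is at most $s^2\|E\|_F^2/(2\mu)$. Hence $\|X_s-X_0\|_F\le s\|E\|_F/\mu$, and a successful output $X$ satisfies
$$|\langle E',X-X_s\rangle|\le\chi^{-8}s\|E\|_F^2/\mu=O(s\theta^{-2}). \tag{2.8}$$

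*The derivative of the minimizer.* The matrix $Z_s=Y-\mathsf AX_s\mathsf B$ is a subgradient of the nuclear norm at $X_s$. So $X_sZ_s^T$ and $Z_s^TX_s$ are symmetric. Let $(\dot X,\dot Z)$ be any limit point of the difference quotients as $s\to0$, and put $K=\dot X_{xy}$ and $H=(\dot X_{yx})^T$. Differentiating the two symmetry relations gives
$$W\dot Z_{xy}=K-HZ,\qquad W(\dot Z_{yx})^T=H-KZ.$$
Substituting into $\mathsf A\dot X\mathsf B+\dot Z=E$ yields
$$\mathsf A_xK\mathsf B_y+W^{-1}(K-HZ)=0,\qquad \mathsf B_xH\mathsf A_y+W^{-1}(H-KZ)=\sqrt{|\psi_{xy}|}\,R_{xy}.$$
These equations say that $(K,H)$ minimizes $\frac12\mathcal Q_{xy}-\sqrt{|\psi_{xy}|}\langle R_{xy},H\rangle$. Therefore $\langle R_{xy},H\rangle=\sqrt{|\psi_{xy}|}\,v_{xy}$. For large $\rho$, Lemmas 5 and 6 give
$$\lim_{s\to0}\frac{\langle E',X_s\rangle}s=\sum\psi_{xy}v_{xy}=\Omega\Big(\frac1{md}\Big). \tag{2.9}$$

*The derivative of a program.* Freeze the coefficients and the functions $h$, and let $s$ vary. For symmetric $M,M'$, the spectral operation equals
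$$\int\hat h(\xi)\,e^{i\xi_1M}M''e^{i\xi_2M'}\,d\xi,$$
and Cauchy–Schwarz gives $\int|\hat h(\xi)|(1+|\xi|)^2d\xi=O(\Lambda)$. So every operation has bounded values and bounded first and second derivatives on bounded sets, uniformly over its allowed parameters. The Taylor remainders in $s$ are therefore $O(s^2)$, with a constant depending on $\chi$, $\Lambda$ and $r$ but not on the program. For small enough $s$, every matrix of a valid program also has norm at most $2\Lambda$ when evaluated at $s=0$.

At $s=0$, all these matrices are block diagonal with respect to the indices $x,y$. We claim that each derivative there is an integral of terms $L\tilde EL'$ and $L\tilde E^TL'$, with total absolute weight $\Lambda^{O(T)}$. Here $L,L'$ are block diagonal complex contractions, and $\tilde E$ is $E$ padded as in Definition 1.

The claim holds for inputs. Each operation multiplies the largest weight by $O(\Lambda^2)$, by the product rule and the formula
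$$\tfrac{d}{ds}e^{i\xi M}=i\xi\int_0^1e^{it\xi M}\dot Me^{i(1-t)\xi M}\,dt.$$
This proves the claim.

In the derivative of the output, the terms containing $E^T$ are orthogonal to $E'$. Each remaining term contributes
$$\sum_{x,y}\psi_{xy}\operatorname{tr}(R_{xy}L_yR_{xy}^TL_x').$$
With $\bar R=\iota_0R_0^T\iota_0^T$, this trace equals
$$\operatorname{tr}\big([\bar RC_y^{-T}L_yC_y^{-1}]\,[\bar R^TC_x^{-1}L_x'C_x^{-T}]\big).$$
The first bracket depends only on $y$, the second only on $x$, and both have Frobenius norm $O(\theta^2)$. By Lemma 5, and since the output at $s=0$ is orthogonal to $E'$,
$$|\langle E',X\rangle|/s\le\theta^4\Lambda^{O(T)}2^{-c\sqrt d}+o(1)\qquad(s\to0), \tag{2.10}$$
uniformly over programs.

Fix $s$ so small that the errors in (2.9) and (2.10) are at most $\theta^{-2}$. Since $md=o(\theta^2)$, combining (2.8)–(2.10) gives
$$T\log_2\Lambda=\Omega(\sqrt d)=\Omega\big(\chi^{1-2/(r+1)}\big).$$
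This exceeds $\chi^{1-\delta}$ for large $\chi$. ∎

**Remark 2.** On these instances, with $s$ small, the upper bound is attained within the model. Follow each epoch of Algorithm 1 by one proximal gradient step, which cannot increase $F_1$.

At $s=0$ all iterates are stationary. The matrices $\mathcal N(X_0)$ and $\left(\begin{smallmatrix}I&-Z_0\\-Z_0&I\end{smallmatrix}\right)$ have complementary orthogonal ranges, and their nonzero eigenvalues are at least $\sigma^{2m+2}$. So every semidefinite projection and thresholding step acts at distance at least $\chi^{-O(m)}$ from its breakpoint.

By continuity this persists for small $s$. Each epoch then starts from a matrix whose nonzero singular values are at least $\chi^{-O(m)}$, so its roots are admissible too. The method is thus a $\Lambda$-program of length $O(\chi\log\chi)$ with $\log\Lambda=O(\log^3\chi)$.

The hard instances have exponentially large dimension. Theorem 2 therefore does not rule out better bounds that depend on $n$. It also does not show that the logarithmic factor in the number of matrix operations is necessary.

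## References

- Cai, J.-F., Candès, E. J., and Shen, Z. (2010). A singular value thresholding algorithm for matrix completion. *SIAM J. Optim.* 20.
- Fazel, M., Hindi, H., and Boyd, S. (2001). A rank minimization heuristic with application to minimum order system approximation. *American Control Conference*.
- Giselsson, P., and Boyd, S. (2017). Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Automat. Control* 62.
- Grussler, C., and Giselsson, P. (2018). Efficient proximal mapping computation for unitarily invariant low-rank inducing norms. arXiv:1810.07570.
- Gupta, V., Koren, T., and Singer, Y. (2018). Shampoo: Preconditioned stochastic tensor optimization. *ICML*.
- Kümmerle, C., Masak, T., and Stöger, D. (2026). Tight majorizations and convergence rates of nuclear norm minimization IRLS. arXiv:2608.23765.
- Kümmerle, C., and Sigl, J. (2018). Harmonic mean iteratively reweighted least squares for low-rank matrix recovery. *JMLR* 19.
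- Lan, G., and Ouyang, Y. (2022). Accelerated gradient sliding for structured convex optimization. *Comput. Optim. Appl.* 82.
- Lemaréchal, C., Nemirovskii, A., and Nesterov, Y. (1995). New variants of bundle methods. *Math. Program.* 69.
- Lu, Z., Monteiro, R. D. C., and Yuan, M. (2012). Convex optimization methods for dimension reduction and coefficient estimation in multivariate linear regression. *Math. Program.* 131.
- Nemirovski, A., and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
- Nesterov, Y. (2013). Gradient methods for minimizing composite functions. *Math. Program.* 140.
- Nisan, N., and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.
- Reichardt, B. (2009). Span programs and quantum query complexity. *FOCS*.
- Salakhutdinov, R., and Srebro, N. (2010). Collaborative filtering in a non-uniform world: Learning with the weighted trace norm. *NIPS*.
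- Sherstov, A. A. (2011). The pattern matrix method. *SIAM J. Comput.* 40.
- Tseng, P. (2008). On accelerated proximal gradient methods for convex-concave optimization. Manuscript.
- Tuzhilina, E., and Hastie, T. (2021). Weighted low-rank matrix approximation: Acceleration and applications. arXiv:2109.11057.
- Zhou, Z., and Ma, Y. (2020). Comments on efficient singular value thresholding computation. arXiv:2011.06710.
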